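# Restarted augmented Rayleigh-Ritz projections: the sharp rate for generic starts and strong filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The augmented Rayleigh-Ritz (ARR) iteration of Wen and Zhang applies a filter $\rho(A)^q$ to $k$ vectors, appends $p$ Krylov blocks, and restarts from the $k$ leading Ritz vectors. Their main theorem shows, under a rank assumption, that one augmented subspace contains an approximation with error of order $|\rho(\lambda_{m+1})/\rho(\lambda_k)|^q$, where $m=(p+1)k$. We prove that the Ritz vectors gain this factor at every restart, with a matching lower bound.

The result holds in exact arithmetic, for almost every starting block and all sufficiently large $q$. It assumes that $A$ has order at least $m+k$, that $\lambda_k>\lambda_{k+1}$, and that no value occurs more than $k$ times among the first $m+k$ eigenvalues. The filter must preserve their order and separate the distinct eigenvalues at the relevant indices. If it also separates $\lambda_{m+1}$ from its neighbors, we determine the leading constant of the contraction factor. An example shows that the original rank assumption alone does not give this rate after restarts.

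## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric, with eigenvalues $\lambda_1\ge\cdots\ge\lambda_n$ and orthonormal eigenvectors $Q=[q_1,\dots,q_n]$. We write
$$K_l(A,X)=[X,\ AX,\ \dots,\ A^{l-1}X]$$
and denote the range of this matrix by $\mathcal K_l(A,X)$. To compute the first $k$ eigenpairs, Wen and Zhang [14] alternate two steps. The first multiplies a block $X\in\mathbb R^{n\times k}$ by $\rho(A)^q$ for a polynomial $\rho$. The second replaces the result by the $k$ leading Ritz vectors from $\mathcal K_{p+1}(A,\rho(A)^qX)$. See also the journal papers [10, 15].

They measure accuracy by
$$\delta_k(X)=\frac{\max_{i>k}\|q_i^TX\|}{\min_{i\le k}\|q_i^TX\|}.$$
Put $m=(p+1)k$. Their $G_1$-Assumption asks that the first $m$ rows of $Q^TK_{p+1}(A,X)$ be independent. Under this assumption and an ordering condition on $|\rho|$, their main result [14, Theorem 4.4 and Corollary 4.5] gives a block $Y$ in the augmented subspace with
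$$\delta_k(Y)\le c\,\left|\frac{\rho(\lambda_{m+1})}{\rho(\lambda_k)}\right|^q. \tag{1.1}$$

This estimate concerns one projection. Its constant depends on the incoming block, and after a restart that block is neither random nor independent of $q$. Moreover, the restart discards the $pk$ additional directions responsible for the index $m+1$. So (1.1) does not determine how fast the iteration converges.

This paper determines that rate for strong filters. The conditions (A1)–(A3) are stated in Section 4.1. For positive definite $A$ and $\rho(t)=t$, they say only that $p\ge1$, $n\ge m+k$, $\lambda_k>\lambda_{k+1}$, and $\lambda_i>\lambda_{i+k}$ for $i\le m$. Our contributions are the following.

1. Under (A1)–(A3), for almost every start and all large $q$, the Ritz vectors after $j$ outer iterations satisfy
$$\delta_k(X_j)\le c\left(c\left|\frac{\rho(\lambda_{m+1})}{\rho(\lambda_k)}\right|^q\right)^j\quad\text{for all }j\ge1 .$$
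The constant is independent of $j$ and $q$. It is polynomial in a condition number $\kappa$ of the initial data, and for fixed $A$ and $\rho$ the threshold for $q$ is logarithmic in $\kappa$.
2. Under the same conditions, each iteration multiplies the error in $q_a$ by $|\rho(\lambda_{m+1})/\rho(\lambda_a)|^q$, up to constant factors from above and below. If $|\rho|$ separates $\lambda_{m+1}$ from its neighbors, we identify the constant as $q\to\infty$. It is the same for all iterations after the first.
3. There are starts satisfying the $G_1$-Assumption for which the iteration converges only at the slower rate given by $\lambda_{k+p+1}$.

The mechanism is that a second ARR step almost restores the residual subspace that the first step destroyed. The deviations are summable, so the conditioning of the start controls the whole run.

Section 2 reviews related work. Section 3 rewrites the iteration in graph coordinates, Section 4 contains the analysis, and Section 5 discusses its limits.

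## 2. Overview of Related Results

### 2.1. One Krylov subspace

Classical block Lanczos bounds are due to Saad [12] and to Li and Zhang [9]. A recent line of work quantifies the $G_1$-Assumption for Gaussian blocks. It includes Meyer, Musco and Musco [11], Shao [13], Chen et al. [3], and Kressner and Shao [8], who obtain the optimal exponent of the relevant eigenvalue gap. These results control one subspace generated by a random block. They do not cover blocks produced by earlier projections.

### 2.2. Restarted methods

Aishima [1] studies global convergence of restarted Lanczos methods. For rates, the standard device is a scalar polynomial vanishing at $\lambda_{k+1},\dots,\lambda_{k+p}$. It needs no block rank condition and can be iterated, but it reaches only $\lambda_{k+p+1}$. For $k=1000$ and $p=1$, this is $\lambda_{1002}$, whereas (1.1) involves $\lambda_{2001}$. We know of no earlier theorem that gives the latter index for all restarts.

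### 2.3. Two-cycles

Akaike [2] and Forsythe [6] studied the alternation of residual directions in steepest descent and restarted conjugate gradients; see also [5]. Colbrook, Stepaniants and Townsend [4] showed that convergence to a two-cycle can fail for restart lengths of four or more.

We borrow two ideas from this single-vector theory. One is the exact period two of residuals with minimal spectral support. The other is the Cauchy-Schwarz argument for monotonicity of convergence factors. We adapt both to blocks, filters, and the nonlinear Ritz extraction. Lemma 4.1(ii) is related to the componentwise behavior of Ritz vectors in subspace iteration [16].

## 3. The ARR Iteration in Graph Coordinates

We study the following iteration in exact arithmetic, with $p$, $q$ and $\rho$ fixed during the run.

**Algorithm 1.** Given $X_0\in\mathbb R^{n\times k}$, repeat for $j=0,1,\dots$:

1. Compute $\widetilde X=\rho(A)^qX_j$.
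2. Let $X_{j+1}$ consist of $k$ orthonormal leading Ritz vectors of $A$ in $\mathcal K_{p+1}(A,\widetilde X)$.

An affine change of $A$, compensated in $\rho$, leaves the iteration unchanged. We therefore assume that the spectrum lies in $[0,1]$. We work in an eigenbasis, so that $A=\operatorname{diag}(\Lambda_k,L)$, and number the coordinates of $\mathbb R^{n-k}$ from $k+1$ to $n$. The index $a$ always lies in $\{1,\dots,k\}$. Put
$$g=\lambda_k-\lambda_{k+1},\quad f_i=\rho(\lambda_i)^q,\quad F=\rho(L)^q,\quad B_a=\lambda_aI-L,\quad \|x\|_a^2=x^TB_ax .$$
We assume $g>0$ and $f_a\ne0$. Then $g\|x\|^2\le\|x\|_a^2\le\|x\|^2$.

If the first $k$ rows of $X$ are independent, then $\operatorname{range}X=\operatorname{range}[I;E]$ for a unique $E$, where the semicolon denotes vertical stacking. Let $E^a$ be column $a$ of $E$. For orthonormal $X$,
$$\delta_k(X)\le\|E\|,\qquad \frac{\|E^a\|}{\sqrt{1+\|E\|^2}}\le\sin\angle(q_a,\operatorname{range}X)\le\|E^a\|. \tag{3.1}$$

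The residual $P=LE-E\Lambda_k$ has columns $-B_aE^a$, and
$$A^i[I;E]=[I;E]\Lambda_k^i+\Big[0;\ \sum_{l<i}L^lP\Lambda_k^{i-1-l}\Big]. \tag{3.2}$$
Filtering replaces $E^a$ by $\widetilde E^a=FE^a/f_a$. With $\mathcal R=\operatorname{range}P$, the search space is therefore
$$\mathcal V=\operatorname{range}[I;\widetilde E]+[0;\mathcal Z],\qquad \mathcal Z=\mathcal K_p(L,F\mathcal R). \tag{3.3}$$

A *state* is a pair $(E,\mathcal R)$ with $\mathcal R$ a subspace containing $\operatorname{range}P$. It is *exact* if $\mathcal R=\operatorname{range}P$. We use (3.3) to define a search space for every state.

**Lemma 3.1.** Suppose that $\widehat E^a\in\widetilde E^a+\mathcal Z$ for all $a$, and $\|\widehat E\|_F\le g/2$. Then the Ritz values of $\mathcal V$ satisfy $\theta_k>\theta_{k+1}$. The leading Ritz space is $\operatorname{range}[I;E']$, where $E'^a\in\widetilde E^a+\mathcal Z$ and $t:=\|E'\|_F^2/g\le1/3$. Define
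$$M=(I+E'E'^T)^{-1},\qquad \mathcal R'=\{v\in\mathcal K_{p+1}(L,F\mathcal R):Mv\perp\mathcal Z\}.$$
Then $(E',\mathcal R')$ is a state, and
$$\|E'^a\|_a\le\frac{1+t}{1-t}\,\|\widehat E^a\|_a. \tag{3.4}$$

*Proof.* Let $U$ have $k$ orthonormal columns, and let $U_+$ be its last $n-k$ rows. Expanding by rows gives
$$g\|U_+\|_F^2\le\operatorname{tr}\Lambda_k-\operatorname{tr}U^TAU\le\|U_+\|_F^2 .$$
The leading Ritz space maximizes the trace in $\mathcal V$. Comparison with $\operatorname{range}[I;\widehat E]$ shows that its trace deficit is at most $g^2/4$. Hence $\theta_k>\lambda_{k+1}\ge\theta_{k+1}$ and $\|U_+\|_F^2\le g/4$. The latter implies that the Ritz space is a graph with $\|E'\|_F^2\le g/3$. Since it lies in $\mathcal V$, we have $E'^a\in\widetilde E^a+\mathcal Z$.

For $z\in\mathcal Z$, the component of $[0;z]$ orthogonal to this graph is $[-E'^TMz;\,Mz]$. It is a combination of the discarded Ritz vectors. It is thus orthogonal to column $a$ of $(A-\lambda_aI)[I;E']$, which is $[0;-B_aE'^a]$. Therefore
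$$z^TMB_aE'^a=0\qquad(z\in\mathcal Z).$$
Also $B_aE'^a\in\mathcal K_{p+1}(L,F\mathcal R)$, so $B_aE'^a\in\mathcal R'$.

Finally, $\|I-M\|\le\|E'\|^2$ gives
$$|x^T(I-M)B_ay|\le t\|x\|_a\|y\|_a. \tag{3.5}$$
Taking $z=E'^a-\widehat E^a$ yields $(1-t)\|E'^a\|_a^2\le(1+t)\|\widehat E^a\|_a\|E'^a\|_a$. ∎

We call $(E',\mathcal R')$ the *successor* of $(E,\mathcal R)$. As long as the states are exact, taking successors reproduces Algorithm 1.

**Lemma 3.2.** In Lemma 3.1, let $R$ be a basis of $\mathcal R$, and suppose that $K_{p+1}(L,FR)$ has full column rank. For $e\in B_a^{-1}\mathcal R$, let $T_ae$ be the vector $e'\in Fe/f_a+\mathcal Z$ with $MB_ae'\perp\mathcal Z$. Then $T_a$ is a linear bijection from $B_a^{-1}\mathcal R$ onto $B_a^{-1}\mathcal R'$, and $T_aE^a=E'^a$.

*Proof.* By (3.5), $e'$ exists and is unique. Since $M$ is positive definite, $\mathcal R'$ is a complement of $\mathcal Z$ in $\mathcal K_{p+1}(L,F\mathcal R)$. Thus $\dim\mathcal R'=\dim\mathcal R$.

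If $T_ae=0$, write $Fe=\sum_{l<p}L^lFRy_l$ and $B_ae=Ru$. Then
$$FRu=\sum_{l<p}(\lambda_aL^l-L^{l+1})FRy_l .$$
Comparing coefficients from the highest power down gives $y_{p-1}=\dots=y_0=0$ and then $u=0$. So $T_a$ is injective. ∎

## 4. Analysis of the Restarted Iteration

### 4.1. Notation

Let $b=\dim\mathcal R$ and $m=k+pb$. The main results have $b=k$. We allow $1\le b\le k$ in Section 4.2 because Proposition 4.10 needs $b=1$. We assume throughout:

- **(A1)** $p\ge1$, $n\ge m+b$, and $\lambda_k>\lambda_{k+1}$.
- **(A2)** $\min_{a\le k}|\rho(\lambda_a)|=|\rho(\lambda_k)|\ge\cdots\ge|\rho(\lambda_{m+b})|>0$, and $|\rho(\lambda_i)|\le|\rho(\lambda_{m+b})|$ for $i>m+b$.

Condition (A2) extends the ordering assumed in [14] to the index $m+b$. Define
$$\omega=|f_{m+1}|,\qquad r_a=\omega/|f_a|,\qquad r=r_k,$$
$$\eta=\max\{|f_i/f_l|:\ k<l\le m+b<i,\ \lambda_i\ne\lambda_l\},$$
with $\eta=0$ if the set is empty. For asymptotic statements with $b=k$ we add:

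- **(A3)** $\lambda_i>\lambda_{i+k}$ for $i\le m$; $|\rho(\lambda_{m+1})|<|\rho(\lambda_k)|$; and $|\rho(\lambda_i)|\ne|\rho(\lambda_{m+k})|$ whenever $\lambda_i\ne\lambda_{m+k}$.

Under (A3), both $r$ and $\eta$ tend to zero as $q\to\infty$.

The subscripts $\le m$ and $>m$ select rows. The subscripts $h$ and $t$ select the *head* rows $k+1,\dots,m+b$ and the remaining *tail* rows. For diagonal matrices they select principal blocks. Given a basis $R$ of $\mathcal R$, set
$$K=K_p(L,R),\quad \widehat K=K_{p+1}(L,R),\quad G=K_{\le m},\quad H=\widehat K_h,\quad N=\widehat K_tH^{-1}.$$
The matrices $G$ and $H$ are square. If $G$ is nonsingular, let $s$ be the unique vector with
$$K^Ts=0,\qquad s_{m+1}=1,\qquad s_i=0\quad(i>m+1). \tag{4.1}$$

A state with basis $R$ is *$\kappa$-regular* if
$$(p+2)k,\quad 1/g,\quad \|E\|_F,\quad \|R\|,\quad \|G^{-1}\|,\quad \|H^{-1}\|\ \le\ \kappa .$$

The letter $C$ denotes a quantity bounded by $\kappa^c$ for an absolute constant $c$. The symbol $O(\epsilon)$ denotes a term of norm at most $C\epsilon$. In Section 4.2 we assume
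$$\max(r,\eta)\le\kappa^{-\alpha_0}, \tag{4.2}$$
where $\alpha_0$ is a sufficiently large absolute constant. It is fixed by the finitely many inequalities of the form $C\max(r,\eta)\le1/2$ used below.

### 4.2. Technical Results

The first lemma proves the rate for one step. Part (ii) shows that the new residual is so small in rows $k+1,\dots,m$ that the next filter gains the same rate without any help from augmentation.

**Lemma 4.1.** A $\kappa$-regular state has a successor with the following properties, none of which requires the bound on $H^{-1}$.

(i) $E'^a=f_a^{-1}F(E^a+Ky_a)$, where $\|y_a\|\le C\|E^a\|$. Moreover, $\|E'^a\|\le Cr_a\|E^a\|$.

(ii) $\|Fv\|\le C\omega\|v\|$ for all $v\in\mathcal R'$. In particular, $\|FE'^a\|\le C\omega\|E'^a\|$.

(iii) There is a matrix $\Xi=O(r^2\|E\|_F^2)$ such that
$$F\mathcal R'=\{x\in\operatorname{range}(F^2\widehat K):K^T(I-\Xi)x=0\}.$$

*Proof.* Take
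$$\widehat E^a=f_a^{-1}F\big(E^a-KG^{-1}E^a_{\le m}\big). \tag{4.3}$$
Its rows $\le m$ vanish, so $\|\widehat E^a\|\le Cr_a\|E^a\|$. Lemma 3.1 applies and gives $\|E'^a\|\le Cr_a\|E^a\|$. The stated form of $E'^a$ holds with
$$y_a=G^{-1}\big(f_aF_{\le m}^{-1}E'^a_{\le m}-E^a_{\le m}\big).$$
Since $\|F_{\le m}^{-1}\|\le1/\omega$, this proves (i).

For $v\in\mathcal R'$, the vector $w=FMv$ satisfies $K^Tw=0$. Hence $w_{\le m}=-G^{-T}K_{>m}^Tw_{>m}$, and so $\|w\|\le C\omega\|v\|$. From $Fv=w+FE'E'^TMv$ we obtain
$$\|Fv\|\le\big(C\omega+\|FE'\|\,\|E'\|\big)\|v\|. \tag{4.4}$$
Apply this to $v=B_aE'^a$ and sum the squares over $a$:
$$g\|FE'\|_F\le C\omega\|E'\|_F+\|FE'\|_F\|E'\|_F^2 .$$
Because $\|E'\|_F^2\le g/3$, it follows that $\|FE'\|_F\le C\omega\|E'\|_F$. Substitution in (4.4) proves (ii).

By (i), $E'=FU$, where $U^a=(E^a+Ky_a)/f_a$ and $\|U\|\le C\|E\|_F/|f_k|$. Since $M=I-E'(I+E'^TE')^{-1}E'^T$,
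$$FMF=(I-\Xi)F^2,\qquad \Xi=FE'(I+E'^TE')^{-1}U^T .$$
Parts (i) and (ii) give $\|\Xi\|\le Cr^2\|E\|_F^2$. The elements of $\mathcal R'$ are the vectors $Fu$ with $u\in\operatorname{range}\widehat K$ and $K^TFMFu=0$. This proves (iii). ∎

The next lemma supplies the exact two-cycle on the head. Its proof uses the Horner recursion for block companion matrices, which is standard for matrix polynomials [7]. Let $J=[0;\dots;0;I_b]$, with $p+1$ blocks.

**Lemma 4.2.** For a $\kappa$-regular state, put $S^0=H^{-T}J$ and $H_*=K_{p+1}(L_h,S^0)$. Then
$$H_*^TR_h=J,\qquad \|H_*^{-1}\|\le C .$$
Furthermore, $e\mapsto s^Te$ does not vanish identically on $B_a^{-1}\mathcal R$.

*Proof.* The equation $H^TS^0=J$ says that $R_h^TL_h^lS^0$ is $0$ for $l<p$ and $I$ for $l=p$. Transposing these relations gives $H_*^TR_h=J$.

Write $H^{-1}L_h^{p+1}R_h=[c_0;\dots;c_p]$ and $H^{-T}=[Y_0,\dots,Y_p]$. The matrix $H^{-1}L_hH$ has identity blocks on its block subdiagonal, last block column $[c_0;\dots;c_p]$, and zeros elsewhere. Consequently,
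$$Y_p=S^0,\qquad Y_{l-1}=L_hY_l-S^0c_l^T\quad(1\le l\le p).$$
Thus $H^{-T}=H_*\Gamma$, where each block of $\Gamma$ is $0$, $I$, or one of the $-c_l^T$. It follows that $H_*^{-1}=\Gamma H^T$ has norm at most $C$.

If $s\perp B_a^{-1}\mathcal R$, then $s$ is orthogonal to
$$B_a^{-1}\mathcal R+\operatorname{range}K=B_a^{-1}\operatorname{range}\widehat K .$$
As $s\neq0$ is supported in the head, this contradicts the nonsingularity of $H$. ∎

A multiple eigenvalue may straddle the head and the tail. We call the coordinates *adapted* if $N_{il}=0$ whenever $\lambda_i=\lambda_l$. This is automatic when $\lambda_{m+b}>\lambda_{m+b+1}$.

**Lemma 4.3.** If $H$ is nonsingular, a rotation $\Omega$ of the eigenspace of $\lambda_{m+b}$ with $\|\Omega-I\|\le\|N\|$ makes the coordinates adapted. It leaves $G$ unchanged and increases $\|H^{-1}\|$ by a factor of at most $1+\|N\|$.

*Proof.* The rows of $H$ belonging to one eigenvalue span at most $b$ dimensions. Hence at most $b$ head rows belong to $\lambda_{m+b}$, and none of them is a row of $G$.

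Split the head of a vector in $\operatorname{range}\widehat K$ as $(y_0,y_1)$, where $y_1$ belongs to $\lambda_{m+b}$. The full component of the vector in that eigenspace is $[y_1;\,N_0y_0+N_1y_1]$, where $N_0,N_1$ are blocks of $N$.

Using the singular vectors of $N_1$, let $\Omega$ rotate the head part of the eigenspace onto the graph of $N_1$. The rotation angles are the arctangents of the singular values, so $\|\Omega-I\|\le\|N\|$. The new tail coordinates in this eigenspace depend on $y_0$ only, which is the required property. The new head is
$$\big(y_0,\ (I+N_1^TN_1)^{1/2}y_1+N_2y_0\big),\qquad \|N_2\|\le\|N\|.$$
The inverse of this triangular change of head has norm at most $1+\|N\|$. ∎

Such rotations commute with $L$ and $F$, and they preserve the norms $\|\cdot\|_a$.

**Lemma 4.4.** Consider a $\kappa$-regular state in adapted coordinates, and put
$$\epsilon=\eta^2\|R_t\|+r^2\|E\|_F^2 .$$
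The next two states are defined, Lemma 3.2 applies to both steps, and $\|E''^a\|\le Cr_a\|E'^a\|$. The spaces $F\mathcal R'$ and $\mathcal R''$ have bases $S$ and $R''$ with
$$S_h=S^0+O(\epsilon),\qquad R''_h=R_h+O(\epsilon),\qquad \|S_t\|+\|R''_t\|\le C\eta^2\|R_t\|, \tag{4.5}$$
$$\|S^TL^lR\|+\|S^TL^lR''\|\le Cr^2\|E\|_F^2\qquad(0\le l<p). \tag{4.6}$$

*Proof.* The matrix $F_hH$ is nonsingular, so Lemma 3.2 applies to the first step. We have
$$\operatorname{range}(F^2\widehat K)=\operatorname{range}[I;D],\qquad D=F_t^2NF_h^{-2}.$$
Since the coordinates are adapted, $\|D\|_F\le\eta^2\|N\|_F\le C\eta^2\|R_t\|$. Therefore
$$\widehat K^T(I-\Xi)[I;D]=H^T+O(\epsilon),$$
and this matrix is nonsingular. Define $S=[I;D]S_h$ by $\widehat K^T(I-\Xi)S=J$. By Lemma 4.1(iii), $S$ is a basis of $F\mathcal R'$. It satisfies its part of (4.5), and $K^TS=K^T\Xi S$ gives its part of (4.6).

For the second step, use Lemma 3.1 with $\widehat E^a=FE'^a/f_a$. Lemma 4.1(ii) gives $\|E''^a\|\le Cr_a\|E'^a\|$. Hence $M''=(I+E''E''^T)^{-1}=I+O(r^4\|E\|_F^2)$.

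Let $\widehat K_*=K_{p+1}(L,S)$. Its head is $H_*+O(\epsilon)$, and its tail is $O(\eta^2\|R_t\|)$. By Lemma 4.2 it has full column rank, and its range is $\operatorname{range}[I;D']$ with $\|D'\|\le C\eta^2\|R_t\|$. Moreover,
$$\widehat K_*^TM''[I;D']=H_*^T+O(\epsilon).$$
Define $R''=[I;D']R''_h$ by $\widehat K_*^TM''R''=J$. This is a basis of $\mathcal R''$. Comparison with $H_*^TR_h=J$ completes (4.5). The first $p$ block rows of the defining equation complete (4.6). ∎

We can now follow the whole sequence $(E_j,\mathcal R_j)$ of states. Write
$$\phi_j^a=\frac{\|E_{j+1}^a\|_a}{\|E_j^a\|_a}.$$

**Proposition 4.5.** Let $(E_0,\mathcal R_0)$ be $\kappa$-regular, and pass to adapted coordinates. Let $R$ be its basis and $s$ the vector (4.1) in these coordinates. All later states are defined, and Lemma 3.2 applies at every step. With $C$ independent of $j$, the following hold.

(a) $\|E_{j+1}^a\|\le Cr_a\|E_j^a\|$ for all $j\ge0$.

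(b) For even $j\ge2$, in suitable adapted coordinates, $\mathcal R_j$ has a basis of the form $[R_h;0]+O(r^2+\eta^2)$.

(c) If $E_0^a\ne0$, then $\phi_j^a$ converges as $j\to\infty$, and
$$\phi_j^a\ge\phi_i^a-Cr^2r_a\quad(i\le j),\qquad \phi_0^a\ge\sqrt g\,\beta_ar_a,\qquad \beta_a=\frac{|s^TE_0^a|}{\|s\|\,\|E_0^a\|}.$$

*Proof.* By Lemma 4.3, the initial rotation only replaces $\kappa$ by a fixed power of it. Suppose that the state at time $2i$, with basis $R^{(i)}$, is $2\kappa$-regular in adapted coordinates. Apply Lemma 4.4 and then Lemma 4.3. The rotation changes $R''$ by $O(\|R''_t\|)$. With $\tau_i=\|R_t^{(i)}\|$ we obtain
$$\tau_{i+1}\le C\eta^2\tau_i,\qquad \|E_{2i+2}\|_F\le Cr^2\|E_{2i}\|_F,$$
$$\|R_h^{(i+1)}-R_h^{(i)}\|\le C\big(\eta^2\tau_i+r^2\|E_{2i}\|_F^2\big).$$
Here $C$ does not depend on $i$. By (4.2), the first two sequences at least halve at each step. Summing the third inequality gives (b) at time $2i+2$. By (4.2) again, that state is $2\kappa$-regular. This closes the induction, and Lemmas 4.1 and 4.4 give (a).

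For (c), write $e_j=E_j^a$ and $B=B_a$. By Lemma 3.2, no $e_j$ vanishes. Put $z_j=e_{j+1}-Fe_j/f_a$. Since $B$ and $F$ commute,
$$e_j^TBe_{j+2}-\|e_{j+1}\|_a^2=e_j^TBz_{j+1}-z_j^TBe_{j+1}. \tag{4.7}$$
Fix an even $j$, and use the notation of Lemma 4.4 at that time. Lemmas 4.1, 4.2 and 4.4 give
$$\begin{aligned}
Be_j&=Ru, & z_j&=f_a^{-1}FK_p(L,R)y, & \|u\|+\|y\|&\le C\|e_j\|,\\
FBe_{j+1}&=Su', & z_{j+1}&=K_p(L,S)y', & \|u'\|/|f_a|+\|y'\|&\le Cr_a\|e_{j+1}\|,\\
Be_{j+2}&=R''u'', & z_{j+2}&=f_a^{-1}FK_p(L,R'')y'', & \|u''\|+\|y''\|&\le C\|e_{j+2}\|.
\end{aligned}$$
Insert these expressions into (4.7) at the indices $i=j$ and $i=j+1$. Each term on the right contains a matrix estimated in (4.6). The right side is thus at most $Cr^2\|E_j\|_F^2\,r_a\|e_i\|_a\|e_{i+1}\|_a$ in modulus. The Cauchy-Schwarz inequality now yields
$$\phi_{i+1}^a\ge\phi_i^a-Cr^2\|E_j\|_F^2\,r_a\qquad(i=j,\ j+1).$$
These defects sum to at most $Cr^2r_a$. Since $\phi_j^a$ is bounded by (a), it converges.

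Finally, Lemma 4.1(i) and $K^Ts=0$ give
$$s^Te_0=\sum_{i=k+1}^{m+1}s_i\,\frac{f_a}{f_i}\,(e_1)_i .$$
Hence $|s^Te_0|\le\|s\|\|e_1\|/r_a$, which proves the bound on $\phi_0^a$. ∎

It remains to show that the states are those of Algorithm 1.

**Lemma 4.6.** Let $b=k$. There is a Lebesgue null set of matrices $E_0$ outside which the following holds for all positive integers $q$ and $\kappa$. If the exact state determined by $E_0$ is $\kappa$-regular for an orthonormal basis and (4.2) holds, then all later states are exact.

*Proof.* By countability, it suffices to fix $q$, $\kappa$ and $j$. Fix also a $k$-dimensional space $\mathcal R_0$ satisfying the bounds on $G^{-1}$ and $H^{-1}$. Proposition 4.5 applies on the whole ball
$$\mathcal B=\{E_0:\ B_aE_0^a\in\mathcal R_0\text{ for all }a,\ \|E_0\|_F\le\kappa\},$$
including its inexact states.

All subspaces in the iteration have constant dimension on $\mathcal B$, and $\theta_k>\theta_{k+1}$ at every step. Thus $E_j$, $\mathcal R_j$ and the maps $T_a$ are real analytic on the relative interior of $\mathcal B$. So is $\det(P_j^TP_j)$, where $P_j=LE_j-E_j\Lambda_k$.

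This function is not identically zero. Indeed, let $v_1,\dots,v_k$ be a basis of the space $\mathcal R_j$ obtained from $E_0=0$. Along that orbit, the composition of the first $j$ maps $T_a$ is bijective. Let $\bar E^a$ be the preimage of $B_a^{-1}v_a$. Starting from $E_0=\tau\bar E$, continuity gives $\tau^{-1}B_aE_j^a\to v_a$ as $\tau\to0$. So $P_j$ has rank $k$ for small $\tau\ne0$.

Consequently, state $j$ is exact for almost every point of $\mathcal B$. The exceptional set in the full space is semialgebraic, hence measurable. The map $E_0\mapsto P_0$ is a linear bijection, and almost every $P_0$ has smooth coordinates $P_0=[I;Y]\Gamma$ with $\Gamma$ nonsingular. Here $Y$ specifies $\mathcal R_0$ and $\Gamma$ parametrizes the corresponding fiber. Fubini's theorem completes the proof. ∎

### 4.3. Main Results

From now on $b=k$ and $m=(p+1)k$. Let $W_l$ be the square matrix formed by the first $(l+1)k$ rows of $Q^TK_{l+1}(A,X_0)$. Nonsingularity of $W_p$ is the $G_1$-Assumption, since the filter only rescales these rows. Let $[I;E_j]$ span the range of the iterate $X_j$ of Algorithm 1.

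**Theorem 4.7.** There is an absolute constant $\alpha$ with the following property. Assume (A1) and (A2), with the spectrum scaled into $[0,1]$. Let $X_0$ lie outside a Lebesgue null set that depends only on $A,\rho,k,p$. Suppose that $W_0,W_p,W_{p+1}$ are nonsingular, and let $\kappa$ be an integer with
$$m+k,\quad 1/g,\quad \|X_0\|_F,\quad \|W_0^{-1}\|,\quad \|W_p^{-1}\|,\quad \|W_{p+1}^{-1}\|\ \le\ \kappa .$$
If $q$ is such that $\max(r,\eta)\le\kappa^{-2\alpha}$, then
$$\|E_{j+1}^a\|\le\kappa^\alpha\left|\frac{\rho(\lambda_{m+1})}{\rho(\lambda_a)}\right|^q\|E_j^a\|\qquad(j\ge0,\ a\le k).$$
In particular, for every $j\ge1$,
$$\sin\angle(q_a,\operatorname{range}X_j)\le\kappa^2(\kappa^\alpha r_a)^j,\qquad
\delta_k(X_j)\le\kappa^2\left(\kappa^\alpha\left|\frac{\rho(\lambda_{m+1})}{\rho(\lambda_k)}\right|^q\right)^j .$$

*Proof.* We have $X_0=[I;E_0]W_0$, so $\|E_0\|_F\le\kappa^2$. Let $R$ be an orthonormal basis of $\operatorname{range}P_0$.

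Take $l\in\{p,p+1\}$ and $y\in\mathbb R^{lk}$, and put $c=W_l^{-1}[0;y]$. The vector $K_{l+1}(A,X_0)c$ has first $k$ entries zero and next $lk$ entries $y$. By (3.2), it equals $[0;K_l(L,P_0)d]$ for some $d$ with $\|d\|\le C\|y\|$.

Since $\|P_0\|\le2\|E_0\|$, the first $lk$ rows of $K_l(L,R)$ have a right inverse of norm at most $C$. Thus $P_0$ has rank $k$, and $\|G^{-1}\|,\|H^{-1}\|\le C$. The initial state is therefore regular for a fixed integer power of $\kappa$.

Null sets of $E_0$ pull back to null sets of $X_0$. Lemma 4.6, Proposition 4.5(a) and (3.1) now give the claims. ∎

To state the sharp result, take $R$ and $s$ at time zero in adapted coordinates, and define
$$\gamma_a=(\lambda_a-\lambda_{m+1})^{1/2}\max\big\{|s^Tw|:\ B_aw\in\operatorname{range}[R_h;0],\ \|w\|_a=1\big\}. \tag{4.8}$$
This number does not depend on $q$. It is positive by Lemma 4.2, because $s$ is supported in the head.

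**Theorem 4.8.** Assume (A1)–(A3). For almost every $X_0$ there are $c$ and $q_*$ such that, for every $q\ge q_*$ and $a\le k$, the factors $\phi_j^a$ converge as $j\to\infty$ and
$$c^{-1}\left|\frac{\rho(\lambda_{m+1})}{\rho(\lambda_a)}\right|^q\le\phi_j^a\le c\left|\frac{\rho(\lambda_{m+1})}{\rho(\lambda_a)}\right|^q\qquad\text{for all }j\ge0. \tag{4.9}$$
If also $|\rho(\lambda_m)|>|\rho(\lambda_{m+1})|>\max_{i>m+1}|\rho(\lambda_i)|$, then
$$\lim_{q\to\infty}\ \sup_{j\ge1}\left|\frac{\phi_j^a}{r_a}-\gamma_a\right|=0. \tag{4.10}$$

*Proof.* For $l\le p+1$, the polynomial $\det W_l$ in the entries of $X_0$ is nonzero. To see this, let the rows of $Q^TX_0$ cycle through the $k$ coordinate vectors. After permutation, $W_l$ splits into Vandermonde blocks, whose nodes are distinct by (A3). This is the argument of [8, Corollary 8]. So Theorem 4.7 applies to almost every $X_0$ for all large $q$.

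By Lemma 4.2, the condition $\beta_a=0$ defines a hyperplane in each fiber with fixed $\mathcal R_0$. Hence $\beta_a>0$ almost everywhere. Proposition 4.5 gives convergence of $\phi_j^a$ and (4.9).

For (4.10), fix $X_0$ and write $e_j=E_j^a$, $B=B_a$, and $d=\lambda_a-\lambda_{m+1}$. All $o(\cdot)$ terms refer to $q\to\infty$ and are uniform in $j$.

*Upper bound at even $j\ge2$.* Let $s^{(j)}$ be the vector (4.1) at time $j$. Entry $m+1$ of the comparison vector (4.3) is $(f_{m+1}/f_a)\,e_j^Ts^{(j)}$. Its earlier entries vanish, and its later entries have total norm $o(r_a\|e_j\|)$. By Proposition 4.5(b), $s^{(j)}=s+o(1)$, and $Be_j$ is within $o(\|e_j\|)$ of $\operatorname{range}[R_h;0]$. Thus (3.4) and (4.8) yield
$$\phi_j^a\le(\gamma_a+o(1))\,r_a .$$

*Lower bound at $j=1$.* Let $\xi=(e_1)_{m+1}$. By Lemma 4.1(ii), the earlier entries of $e_1$ have norm at most $C\omega\|e_1\|/|f_m|=o(\|e_1\|)$. By Lemma 4.1(i) and (4.9), the later entries have norm $o(r_a\|e_0\|)=o(\|e_1\|)$. Therefore
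$$\|e_1\|_a=(1+o(1))\sqrt d\,|\xi| .$$

The vector $x=FBe_1$ has entry $m+1$ equal to $f_{m+1}d\,\xi$. Its later entries are $o(\omega|\xi|)$, and $K^Tx=K^T\Xi x=o(\omega|\xi|)$. Since $G$ is nonsingular,
$$x=f_{m+1}d\,\xi\,s+o(\omega|\xi|).$$

Let $w$ attain the maximum in (4.8). Recall that $z_1=K_p(L,S)y'$ with $\|y'\|\le Cr_a\|e_1\|$. Also $R_h^TL_h^lS_h=o(1)$ for $l<p$, by (4.5). Hence $w^TBz_1=o(r_a|\xi|)$, and
$$\|e_2\|_a\ge|w^TBe_2|=\big|f_a^{-1}w^Tx+w^TBz_1\big|=(\gamma_a+o(1))\,r_a\sqrt d\,|\xi| .$$
So $\phi_1^a\ge(\gamma_a-o(1))r_a$.

Finally, let $j\ge1$ and choose an even $j'\ge j$. Proposition 4.5(c) gives
$$\phi_1^a-o(r_a)\le\phi_j^a\le\phi_{j'}^a+o(r_a),$$
which proves (4.10). ∎

The lower bound in (4.9) shows that no smaller ratio can replace $|\rho(\lambda_{m+1})/\rho(\lambda_a)|$. For the plain power filter, the result reads as follows.

**Corollary 4.9.** Let $A$ be positive definite, $\rho(t)=t$, $p\ge1$, and $n\ge(p+2)k$. Suppose that $\lambda_k>\lambda_{k+1}$ and that $\lambda_i>\lambda_{i+k}$ for $i\le(p+1)k$. For almost every $X_0$ and every $a\le k$,
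$$\lim_{q\to\infty}\ \lim_{j\to\infty}\big(\sin\angle(q_a,\operatorname{range}X_j)\big)^{1/(jq)}=\frac{\lambda_{(p+1)k+1}}{\lambda_a}.$$

*Proof.* Conditions (A1)–(A3) hold. Combine (3.1), (4.9), and the convergence of $\phi_j^a$. ∎

### 4.4. Validity and Role of the Assumptions

For a Gaussian start, $\kappa$ can be estimated from [3, Theorem 4.1 and Remark 3.6]. Let a symmetric matrix $\Lambda$ of order $\nu=lk$ have eigenvalues in $[0,1]$, the largest equal to $1$, with consecutive gaps at least $\Delta$. That result states that, for Gaussian $Z\in\mathbb R^{\nu\times k}$ and an absolute constant $c>0$,
$$\sigma_{\min}\big(K_l(\Lambda,Z)\big)\ge c\,\varepsilon^5\nu^{-15}(\Delta/6)^{6(l-1)}$$
with probability at least $1-\varepsilon$.

Normalize $\lambda_1=1$, and suppose that the first $m+k$ eigenvalues have consecutive gaps at least $\Delta$. Apply the estimate to $W_0,W_p,W_{p+1}$, and bound $\|X_0\|_F$ by Markov's inequality. With probability at least $1-4\varepsilon$, we may take $\log\kappa$ to be an absolute constant times $p\log(1/\Delta)+\log(n/\varepsilon)$. This single event covers all restarts.

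Theorem 4.7 requires $W_{p+1}$ to be nonsingular, which is one block more than the $G_1$-Assumption. Some additional condition is unavoidable.

**Proposition 4.10.** Let $k=2$, $p=1$, $\rho(t)=t$, $n\ge6$, and $1\ge\lambda_1>\cdots>\lambda_n>0$. Consider blocks $X_0$ that vanish below the fifth row in the eigenbasis. Almost every such block satisfies the $G_1$-Assumption with $m=4$. Nevertheless, there is a $c>0$ such that, for all large $q$,
$$\phi_j^a\ge c\,(\lambda_4/\lambda_a)^q\qquad(j\ge2,\ a=1,2).$$

*Proof.* The Vandermonde argument above gives the $G_1$-Assumption. All iterates vanish below row five, so we regard each $\mathcal R_j$ as a subspace of $\mathbb R^3$. For almost every start, $\mathcal R_0$ is a plane whose unit normal $w$ has no zero entry, $\mu=w^TLw\ne\lambda_4$, and $E_0^a\notin\mathcal R_0$. The last property gives $E_1^a\ne0$.

Since $\widehat K$ has rank three, Lemma 4.1(iii) shows that $F\mathcal R_1$ is a line tending to $\operatorname{span}w$ as $q\to\infty$. By Lemma 4.1(ii), Lemma 3.1 applies to the second step. It gives $E_2\to0$ and $\mathcal R_2\to\operatorname{span}(L-\mu I)w$.

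The limiting vector has nonzero entries in rows three and four. Thus $(E_2,\mathcal R_2)$ is $\kappa$-regular with $b=1$ and $m=3$, for a $\kappa$ independent of $q$.

By Lemma 3.2, no $E_j^a$ vanishes. As the spaces $\mathcal R_j$ are lines for $j\ge1$, all states are exact. By Lemma 4.2 and continuity, the numbers $\beta_a$ at time two stay bounded away from zero. Proposition 4.5(c), started at time two, gives the claim. ∎

In this example, (1.1) has the factor $(\lambda_5/\lambda_2)^q$, but from the third iteration on the gain is no better than a constant times $(\lambda_4/\lambda_2)^q$.

## 5. Concluding Remarks

Under (A1)–(A3), for almost every start and a sufficiently strong filter, the ARR iteration retains the rate given by $\lambda_{(p+1)k+1}$ at every restart, although it keeps only $k$ vectors. The rate is sharp and holds for the Ritz vectors themselves.

The analysis assumes exact arithmetic and a fixed filter, and the exponent $\alpha$ has not been optimized. The threshold for $q$ also depends, through $\eta$, on how well the filter separates $\lambda_{m+k}$ from the neighboring distinct eigenvalues. It can be large for a finely spaced spectrum, whereas the one-step bound (1.1) needs no such threshold. We have not determined whether the restarted rate survives without a smallness condition on $\eta$.

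## References

[1] K. Aishima, *On convergence of iterative projection methods for symmetric eigenvalue problems*, Technical Report METR 2015-25, University of Tokyo, 2015.

[2] H. Akaike, *On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method*, Ann. Inst. Statist. Math., 11 (1959).

[3] T. Chen, E. N. Epperly, R. A. Meyer, C. Musco, and A. Rao, *Does block size matter in randomized block Krylov low-rank approximation?*, arXiv:2508.06486.

[4] M. J. Colbrook, G. Stepaniants, and A. Townsend, *A complete resolution of Forsythe's conjecture: consequences for restarted Krylov methods and discrete dynamics*, arXiv:2609.04659.

[5] V. Faber, J. Liesen, and P. Tichý, *On the Forsythe conjecture*, arXiv:2209.14579.

[6] G. E. Forsythe, *On the asymptotic directions of the s-dimensional optimum gradient method*, Numer. Math., 11 (1968).

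[7] I. Gohberg, P. Lancaster, and L. Rodman, *Matrix Polynomials*, Academic Press, 1982.

[8] D. Kressner and N. Shao, *Sharp bounds for cluster robustness of randomized small-block Lanczos methods*, arXiv:2612.20030.

[9] R.-C. Li and L.-H. Zhang, *Convergence of the block Lanczos method for eigenvalue clusters*, Numer. Math., 131 (2015).

[10] H. Liu, Z. Wen, C. Yang, and Y. Zhang, *Block algorithms with augmented Rayleigh-Ritz projections for large-scale eigenpair computation*, J. Comput. Math., 37 (2019).

[11] R. A. Meyer, C. Musco, and C. Musco, *On the unreasonable effectiveness of single vector Krylov methods for low-rank approximation*, Proc. SODA, 2024.

[12] Y. Saad, *On the rates of convergence of the Lanczos and the block-Lanczos methods*, SIAM J. Numer. Anal., 17 (1980).

[13] N. Shao, *A structural bound for cluster robustness of randomized small-block Lanczos*, arXiv:2507.10144.

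[14] Z. Wen and Y. Zhang, *Block algorithms with augmented Rayleigh-Ritz projections for large-scale eigenpair computation*, arXiv:1507.06078.

[15] Z. Wen and Y. Zhang, *Accelerating convergence by augmented Rayleigh-Ritz projections for large-scale eigenpair computation*, SIAM J. Matrix Anal. Appl., 38 (2017).

[16] M. Zhao, *Element-wise convergence behavior of subspace iteration*, arXiv:2609.21540.
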